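# Degrees-of-Freedom Bias in Ridge VARs and the Frequentist Validity of the Minnesota Prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** I study lag-adapted ridge estimation of a VAR(∞) process with up to $T^{1-\eta}$ lags and no restriction on the size of the penalties. The main result is an expansion of the estimated impulse responses that holds simultaneously for all penalties that are nondecreasing in the lag. It shows that shrinking deep lags biases short-horizon responses, even when the shrunk coefficients are exactly zero. For the Minnesota prior this produces a phase transition at the standard harmonic lag decay. Under a matching smoothness condition, faster decay gives valid credible intervals. Slower decay gives coverage tending to zero in general, and harmonic decay gives an explicit bias of order $T^{-1/2}$. Estimating the tightness by marginal likelihood restores validity. I also give a closed-form correction that yields standard root-$T$ inference for any data-driven monotone penalty with excess forecast risk $o_p(T^{-1/2})$, and I prove that cross-validation selects such a penalty.

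**Keywords:** ridge regression, vector autoregression, Minnesota prior, Bernstein–von Mises theorem, impulse responses, cross-validation.

## 1 Introduction

Applied researchers often fit a VAR with a generous number of lags and shrink the deep ones. Bayesians do so with the Minnesota prior (Litterman, 1986; Bańbura et al., 2010; Giannone et al., 2015). Ballarin (2021) develops the frequentist counterpart, a ridge estimator with one cross-validated penalty per lag, and reports good coverage for its impulse response intervals.

The theory behind this practice covers cases in which shrinkage is negligible or affects few coefficients. The sieve limit theorem of Ballarin (2021) requires $p^3/T\to0$ and penalties of order $o(\sqrt T)$, so that ridge is equivalent to least squares. His simulations include $T=300$ with thirty lags and penalties of up to $10^4$. This paper asks whether inference is valid when it is the penalty, and not the lag length, that controls the size of the model.

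First, I show that shrinkage has a cost beyond the familiar pull towards the prior mean. Least squares spends the same number of degrees of freedom at every frequency, while ridge spends more where the spectral density is high. This uneven overfitting distorts the estimated dynamics. Theorem 1 shows that the distortion is a scalar filter applied to the true impulse response function, with coefficients that can be computed from the regressors. It can exceed the standard error even if the only coefficients shrunk to zero are truly zero.

Second, I determine the frequentist behavior of the Minnesota prior. A prior standard deviation proportional to $j^{-\gamma}$ at lag $j$ leaves about $T^{1/(2\gamma)}$ degrees of freedom. The customary value $\gamma=1$ is exactly where the Bernstein–von Mises property breaks down (Theorem 2). The property is recovered if the tightness is estimated (Theorem 3), which gives a frequentist argument for the hierarchical approach of Giannone et al. (2015).

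Third, I construct a de-biased estimator whose error, relative to the classical linear term, is bounded by the excess forecast risk of the ridge fit (Theorem 4). Cross-validation over all monotone penalties makes this error negligible (Theorem 5). The resulting inference needs neither lag selection nor undersmoothing.

**Related Literature.** Sieve inference by least squares is due to Berk (1974), Lewis and Reinsel (1985) and Lütkepohl and Poskitt (1991), and Kuersteiner (2005) allows a data-driven lag length. Sancetta (2017) proves consistency of long autoregressions with lag-dependent penalties, and Ghosh et al. (2019) prove posterior consistency for large VARs. The later versions of Ballarin (2021) keep the lag order fixed. So do González-Casasús and Schorfheide (2025), who select shrinkage under local misspecification. Montiel Olea et al. (2024) study undercoverage caused by omitted dynamics. The bias studied here arises even when nothing is omitted.

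The closest mechanism is that of Mikusheva and Sølvsten (2023). They show that least squares with many weakly exogenous regressors has a bias governed by off-diagonal traces of the projection matrix. The traces below are analogues of theirs. When the regressors are lags, the off-diagonal population traces are bounded for least squares, and it is the penalty that makes them grow. A threshold at $\sqrt T$ regressors also appears in Cattaneo et al. (2019). Castillo and Rousseau (2015) give general results on bias in semiparametric posteriors.

My correction combines a classical one-step update with a trace adjustment. For de-biasing in other settings, see Bellec and Zhang (2022), Krampe et al. (2020) and Gao and Tsay (2024). The proofs borrow the idea of displacement structure from Kailath et al. (1979), polynomial approximation of banded inverses from Demko et al. (1984), and a localization argument from Kac et al. (1953).

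**Outline.** Section 2 gives the uniform expansion. Section 3 treats the Minnesota prior. Section 4 develops de-biased inference and cross-validation. Section 5 concludes, and Section 6 contains the proofs.

## 2 Ridge Regularized Sieve Estimation

**Notation.** Let $y_t$ be a stationary $K$-dimensional process,
$$y_t=\sum_{j\ge1}A_jy_{t-j}+u_t=\sum_{j\ge0}\Phi_ju_{t-j}.$$
Put $a_0=I_K$ and $a_j=-A_j$, so that $\Phi(z)=\sum_j\Phi_jz^j$ is the inverse of $\sum_ja_jz^j$. Write $B=(A_1,A_2,\dots)$, $\Gamma(h)=\mathbb E[y_ty_{t-h}']$ and $f(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$. The dimension $K$ and the largest horizon $H\ge1$ are fixed. The norm $\|\cdot\|$ is the spectral norm.

**Assumptions.**

*Assumption A.* The $u_t$ are i.i.d. with mean zero, positive definite variance $\Sigma$, and finite moments of all orders.

*Assumption B.* $\|A_j\|+\|\Phi_j\|\le\alpha_j$ for $j\ge1$, where $\sum_jj^{1/2}\alpha_j<\infty$.

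This is the usual sieve summability condition. It implies that $\sum_jj\alpha_j^2<\infty$ and that the eigenvalues of $f$ are bounded away from zero and infinity.

*Assumption C.* $p=\lfloor T^{1-\eta}\rfloor$ for some $0<\eta\le1/4$, and $y_{1-p},\dots,y_T$ are observed.

The family of lag-adapted penalties is
$$\mathcal F=\{\lambda:\ 0\le\lambda_1\le\dots\le\lambda_p\le\infty\},\qquad\Lambda=\operatorname{diag}(\lambda)\otimes I_K .$$
Shorter lag lengths are included, since penalties may be infinite. Let $x_t=(y_{t-1}',\dots,y_{t-p}')'$. Fix a centering $B_0=(A_1^0,A_2^0,\dots)$ with $A_j^0=0$ for $j\ge2$, such as zero or a random walk. The ridge estimator $\hat B=(\hat A_1,\dots,\hat A_p)$ minimizes
$$\sum_{t=1}^T\|y_t-\hat Bx_t\|^2+\sum_{j=1}^p\lambda_j\|\hat A_j-A_j^0\|_F^2 .$$
Its residuals are $\hat u_t$, its impulse responses are $\hat\Phi_h$, and
$$\hat\Sigma=T^{-1}\Big(\sum_t\hat u_t\hat u_t'+(\hat B-B_0)\Lambda(\hat B-B_0)'\Big).$$
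Lags with infinite penalty are held at their centering, with $\infty\cdot0=0$. Inverses involving $\Lambda$ are taken over the other lags and padded with zeros.

I write $X\lesssim Y$ or $X=O(Y)$ if $\|X\|$ is at most a constant times $Y$ for large $T$, and $\asymp$ for two-sided bounds. Constants depend only on $K,H,\eta,B_0,(\alpha_j)$ and the law of $u_t$. They never depend on $\lambda$.

### 2.1 Degrees of Freedom

Let $w_j=T/(T+\lambda_j)$, with $w_j=0$ for $j>p$, and let $\bar A_j=A_j-A_j^0$. Define
$$d=\sum_jw_j,\qquad d_2=\sum_jw_j^2,\qquad s^2=\sum_{j\ge1}(1-w_j)^2\|\bar A_j\|^2,\qquad r=s^2+\frac{d_2}T,$$
$$b_0^2=\sum_{j\ge1}(1-w_j)\|\bar A_j\|^2,\qquad b^2=\sum_{j\ge0}(1-w_{j+H})\|a_j\|^2 .$$
Then $s^2\le b_0^2\lesssim b^2$. The index $r$ measures forecast risk, and $b^2$ bounds the ordinary shrinkage bias. Remainders will be of order
$$\rho=T^{-\kappa}(T^{-1/2}+r),\qquad\kappa=\eta/4 .$$

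Let $\Gamma_p=\mathbb E[x_tx_t']$ and $D=\Gamma_p(\Gamma_p+\Lambda/T)^{-1}$, with $K\times K$ blocks $D_{ij}$. The *degrees of freedom at lag $h$* are
$$\tau_h=\sum_{j=1}^{p-h}\operatorname{tr}D_{j+h,j},\qquad0\le h\le H .$$
The sample version $\hat\tau_h$ replaces $\Gamma_p$ by $\hat\Gamma=T^{-1}\sum_tx_tx_t'$. For least squares with $q$ lags, $\tau_0=Kq$ and $\tau_h=O(1)$ for $h\ge1$. Ridge behaves differently.

**Proposition 1.** *Under Assumptions A–C, for all $\lambda\in\mathcal F$,*
$$\tau_0\asymp d,\qquad\tau_h=O(d),\qquad\tau_h=d\operatorname{tr}\Gamma(h)+O(1+d_2).$$

*Proof.* See Section 6.1.

### 2.2 Asymptotic Theory

Let $C_k=T^{-1}\sum_{t=1}^Tu_tu_{t-k}'$ and define the infeasible benchmark
$$\Phi_h^*=\Phi_h+\sum_{k=1}^h\Phi_{h-k}C_k\Sigma^{-1}.$$
By the central limit theorem for finitely dependent sequences, $\sqrt T\operatorname{vec}(\Phi_h^*-\Phi_h)_{1\le h\le H}$ has a limit $\mathcal N(0,V)$. The diagonal blocks of $V$ are
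$$V_h=\Sigma^{-1}\otimes\sum_{j<h}\Phi_j\Sigma\Phi_j'.$$
Jointly, $\sqrt T\operatorname{vec}(C_0-\Sigma)$ has an independent normal limit with variance $\Omega=\operatorname{Var}[\operatorname{vec}(u_tu_t')]$. This is the classical sieve limit.

**Theorem 1.** *Under Assumptions A–C there are events $\mathcal E_T$, with $\mathbb P(\mathcal E_T)\to1$, on which the following holds for all $\lambda\in\mathcal F$ and $1\le h\le H$:*
$$\hat\Phi_h=\Phi_h^*-\frac1T\sum_{k=1}^h\tau_k\Phi_{h-k}+O(b^2+\rho),\tag{1}$$
$$\hat\Sigma=\Big(1-\frac{\tau_0}T\Big)C_0+Q+O(\rho).\tag{2}$$
*Here $Q=Q(\lambda)$ is nonrandom and positive semidefinite, with $\operatorname{tr}Q\asymp b_0^2$. Moreover, $(\hat\tau_h-\tau_h)/T=O(\rho)$ for $0\le h\le H$.*

*Proof.* See Section 6.3.

The event does not depend on $\lambda$, so the theorem applies to any data-driven penalty in $\mathcal F$. The middle term of (1) is the degrees-of-freedom bias. It survives when the ordinary shrinkage bias is zero.

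**Corollary 1.** *Let $y_t$ be a VAR($p_0$) with $\operatorname{tr}\Gamma(1)\neq0$. Leave the first $p_0+H$ lags unpenalized and give all other lags a common weight $w$, where $w\to0$ and $pw/\sqrt T\to\infty$. Then*
$$\hat A_1-A_1=-\frac{pw}T\big(\operatorname{tr}\Gamma(1)\,I_K+o_p(1)\big).$$
*Any interval of length $O_p(T^{-1/2})$ centered at a diagonal entry of $\hat A_1$ has coverage tending to zero.*

*Proof.* See Section 6.3.

For example, $p\asymp T^{0.9}$ and $w=T^{-0.35}$ give a risk index $r\asymp T^{-0.8}$, yet the unpenalized first lag has an error of order $T^{-0.45}$. With a fixed lag order, heavy shrinkage of negligible coefficients causes no asymptotic bias (Ballarin, 2021, Theorem 3). That conclusion does not extend to long lag lengths.

## 3 The Minnesota Prior

Combine the Gaussian likelihood with the conjugate prior
$$\operatorname{vec}B\mid\Sigma\sim\mathcal N(\operatorname{vec}B_0,\Lambda^{-1}\otimes\Sigma),\qquad\Sigma\sim IW(\Psi,n_0).$$
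The posterior mean of $B$ is $\hat B$. In this section Assumptions A–C hold and the process is fixed, so constants may also depend on it and on the prior family. The innovations need not be Gaussian.

Let $\Phi_h^\sharp$ denote a posterior draw. The posterior has the *Bernstein–von Mises property* if the posterior law of $\sqrt T\operatorname{vec}(\Phi_h^\sharp-\Phi_h^*)_{h\le H}$ converges weakly in probability to $\mathcal N(0,V)$. Equal-tailed credible intervals then have asymptotically nominal coverage.

### 3.1 Fixed Hyperparameters

The Minnesota prior with $q\le p$ lags sets $\lambda_j=\theta j^{2\gamma}$ for $j\le q$ and $\lambda_j=\infty$ otherwise. Its tightness is $\theta^{-1/2}$ and its lag decay is $\gamma$. The prior starts to dominate the data at lag $m=(T/\theta)^{1/(2\gamma)}$.

**Theorem 2.** *Fix $\theta>0$ and $\gamma>1/2$, and suppose that $q/m\to\bar x\in(0,\infty]$. If $\gamma>1$, assume also that $\sum_jj^\gamma\|A_j\|^2<\infty$. Define*
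$$\bar\tau_h=\frac1{2\pi}\int_{-\pi}^\pi\cos(h\omega)\int_0^{\bar x}\operatorname{tr}\big[f(\omega)(f(\omega)+x^{2\gamma}I_K)^{-1}\big]dx\,d\omega,\qquad\mu_h=\sum_{k=1}^h\bar\tau_k\Phi_{h-k}.$$
*The posterior law of $\sqrt T\operatorname{vec}(\Phi_h^\sharp-\hat\Phi_h)_{h\le H}$ converges weakly in probability to $\mathcal N(0,V)$, and*
$$\hat\Phi_h=\Phi_h^*-\frac mT\big(\mu_h+o_p(1)\big)+o_p(T^{-1/2}).\tag{3}$$
*Consider an entry of $\Phi_h$. Let $\sigma^2$ be its variance in $V_h$, let $\mu$ be its entry in $\mu_h$, and let $z$ be the normal critical value for the nominal level.*

*(a) If $\gamma>1$, the Bernstein–von Mises property holds.*

*(b) If $\gamma=1$, the coverage of the equal-tailed credible interval tends to $\mathbb P\big(|\mathcal N(\mu/(\sigma\sqrt\theta),1)|\le z\big)$.*

*(c) If $\gamma<1$ and $\mu\ne0$, the coverage tends to zero.*

*Proof.* See Section 6.4.

For harmonic decay, the inner integral is $\operatorname{tr}[f^{1/2}\arctan(\bar xf^{-1/2})]$. With $\bar x=\infty$,
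$$\bar\tau_h=\frac14\int_{-\pi}^\pi\cos(h\omega)\operatorname{tr}f(\omega)^{1/2}\,d\omega .$$
The bias vanishes at every horizon if and only if the inner integral is constant in $\omega$. For $K=1$ this happens only for white noise. A lag length of order $\sqrt T$ is enough to produce the bias.

The bias also accumulates over the variables in the system. Take $K$ independent AR(1) series with coefficient $0.9$ and unit innovation variance, the conventional tightness $0.2$, and $\bar x=\infty$. Then $\bar\tau_1\approx1.232K$. The limiting coverage of a 95% interval for an own response at horizon one is about 94.3% for $K=1$, 88.5% for $K=3$ and 59.3% for $K=7$.

### 3.2 Estimated Hyperparameters

Let $\mathcal G$ be any set of positive finite penalties such that, for fixed $\gamma_0>1/2$ and $M<\infty$,
$$(1+1/j)^{2\gamma_0}\le\lambda_{j+1}/\lambda_j\le M,\qquad j<p.\tag{4}$$
Suppose that $\mathcal G$ contains the ray $\{(\theta j^{2\gamma})_{j\le p}:\theta>0\}$ for some fixed $\gamma$. It may consist of this ray alone, or it may have a free parameter at every lag.

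**Theorem 3.** *Assume $B\ne B_0$.*

*(a) If $\hat\lambda$ maximizes the log marginal likelihood over $\mathcal G$ to within $o_p(\sqrt T)$, the posterior with $\lambda=\hat\lambda$ has the Bernstein–von Mises property.*

*(b) The same holds for the hierarchical posterior with $\lambda_j=\theta j^2$, $j\le p$, and any fixed proper hyperprior on $\theta\in(0,\infty)$ with unbounded support.*

*Proof.* See Section 6.4.

The marginal likelihood tightens the prior until $d=o_p(\sqrt T)$, while keeping the ordinary shrinkage bias negligible.

## 4 Impulse Response Inference

### 4.1 De-biased Ridge

Let $\hat C_h=T^{-1}\sum_{t=h+1}^T\hat u_t\hat u_{t-h}'$ be the residual autocovariances. Define
$$\tilde C_h=\hat C_h+\frac{2\hat\tau_h}T\hat C_0,\qquad\tilde\Sigma=\tilde C_0,\qquad\tilde\Phi_h=\hat\Phi_h+\sum_{k=1}^h\hat\Phi_{h-k}\tilde C_k\tilde\Sigma^{-1}.\tag{5}$$
No further tuning is involved. Let $R(\lambda)$ be the excess mean squared error of the one-step forecast based on $\hat B$, evaluated on an independent copy of the process.

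**Theorem 4.** *Under Assumptions A–C, on $\mathcal E_T$ and for all $\lambda\in\mathcal F$,*
$$\max_{h\le H}\|\tilde\Phi_h-\Phi_h^*\|+\|\tilde\Sigma-C_0\|\ \lesssim\ R(\lambda)+T^{-1/2-\kappa}\ \asymp\ r(\lambda)+T^{-1/2-\kappa}.$$
*Hence $(\tilde\Phi_1,\dots,\tilde\Phi_H,\tilde\Sigma)$ has the classical sieve limit for every data-driven $\hat\lambda\in\mathcal F$ with $R(\hat\lambda)=o_p(T^{-1/2})$. The plug-in estimator of $V$ and the residual-based estimator of $\Omega$ are then consistent.*

*Proof.* See Section 6.5.

Recursively identified structural responses are covered by the delta method. The trace term in (5) cannot be dropped. The proof shows that, in the example following Corollary 1, the plain one-step update doubles the bias.

### 4.2 Regularizer Selection

Take a fixed number of splits $(\mathcal T_i,J_i)$ of the observations $(y_t,x_t)$, $1\le t\le T$. Each test set $J_i$ is an interval. Each training set $\mathcal T_i$ is a union of at most two intervals and is disjoint from $J_i$. Every set contains at least a fixed fraction of the sample. Constants may now depend on this fraction and on the number of splits. Let
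$$CV(\lambda)=T^{-1}\sum_i\sum_{t\in J_i}\|y_t-\hat B_{\mathcal T_i}(\lambda)x_t\|^2 .$$
This covers both blocked $k$-fold cross-validation and out-of-sample validation.

**Theorem 5.** *Under Assumptions A–C, let $\hat\lambda$ minimize $CV$ over $\mathcal F_0\subseteq\mathcal F$ to within $1/T$. On $\mathcal E_T$,*
$$r(\hat\lambda)\lesssim\inf_{\lambda\in\mathcal F_0}r(\lambda)+T^{-1/2-\kappa}.$$
*The right side is $o(T^{-1/2})$ if $\mathcal F_0$ is $\mathcal F$, the set of all lag truncations, or a Minnesota ray with $\gamma>1/2$ and $q=p$. In these cases, the normal intervals for entries of $\Phi_h$ based on (5) have asymptotically nominal coverage. This holds uniformly over all processes that satisfy Assumption B with a given $(\alpha_j)$ and a given innovation law.*

*Proof.* See Section 6.5.

The uniformity includes coefficients of order $T^{-1/2}$, which invalidate ordinary post-selection inference (Leeb and Pötscher, 2005).

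## 5 Conclusion

Lag-adapted shrinkage can replace lag selection in impulse response inference, provided that its degrees of freedom are accounted for at every lag. The Minnesota prior with harmonic decay and fixed tightness leaves a first-order bias when the lag length is of order $\sqrt T$ or more. Estimating the tightness removes this bias. For cross-validated ridge, the correction (5) delivers valid inference.

**Future Research.** The results are asymptotic and assume stationarity, i.i.d. innovations with all moments, monotone penalties, and fixed $K$ and $H$. Unit roots and growing $K$ are the most relevant extensions, since the bias depends on persistence and accumulates across variables. The finite-sample accuracy of (5) also remains to be studied.

## 6 Appendix

Let $X_t=(y_{t-1}',y_{t-2}',\dots)'$ and $\Gamma=\mathbb E[X_tX_t']$. By Assumption B, the spectrum of $\Gamma$ on $\ell^2$ lies in an interval $[c_1,c_2]$ with $0<c_1\le1\le c_2$. Finite arrays are padded with zeros.

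For a matrix $M$, let $|M|_1$ be the sum of its absolute entries and $\|M\|_S$ the supremum of its absolute row and column sums. Then $\|M\|\le\|M\|_S$ and $|M_1MM_2|_1\le\|M_1\|_S|M|_1\|M_2\|_S$. Let $M^+$ have blocks $M^+_{jk}=M_{j+1,k+1}$. Between symmetric matrices, $\asymp$ refers to the positive semidefinite order.

### 6.1 Population Ridge

Put $L=\Lambda/T$ and $W=\operatorname{diag}(w_jI_K)$, and define
$$N=I+W^{1/2}(\Gamma-I)W^{1/2},\qquad G=W^{1/2}N^{-1}W^{1/2}=(\Gamma_p+L)^{-1},\qquad F=I+(I-\Gamma)G .$$
Part (b) of the next lemma is the source of uniformity over $\mathcal F$.

**Lemma 1.** *For all $\lambda\in\mathcal F$:*

*(a) $G\asymp W$, $G=WF=F'W$, $I-\Gamma G=(I-W)F$, and $\|F\|_S+\|F^{-1}\|\lesssim1$.*

*(b) $|G-G^+|_1+|G^2-(G^2)^+|_1\lesssim1$.*

*Proof.* (a) The spectrum of $N$ lies in $[c_1,c_2]$, so $G\asymp W$. The definition of $G$ gives $G+W(\Gamma-I)G=W$. This identity and its transpose yield $G=WF=F'W$, $(I-W)F=F-G=I-\Gamma G$ and $F^{-1}=I+(\Gamma-I)W$.

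It remains to bound $\|N^{-1}\|_S$. Let $N_l$ keep the blocks of $N$ within distance $l$ of the diagonal. Then
$$\|N-N_l\|_S\lesssim\sum_{j>l}\alpha_j=o(l^{-1/2}).$$
For large $l$ the spectrum of $N_l$ lies in $[c_1/2,2c_2]$, so
$$N_l^{-1}=(2c_2)^{-1}\sum_{i\ge0}\big(I-N_l/(2c_2)\big)^i .$$
The $i$th power is symmetric, has norm at most $(1-c_1/(4c_2))^i$, and has at most $K(2il+1)$ nonzero entries per row. Cauchy–Schwarz gives $\|N_l^{-1}\|_S\lesssim\sqrt l$. Fix $l$, independently of $\lambda$, such that $\|N_l^{-1}\|_S\|N-N_l\|_S\le1/2$. A Neumann series then gives $\|N^{-1}\|_S\lesssim1$.

(b) If $w_1=0$, then $G=0$. Otherwise let $\check W,\check G,\check F$ correspond to the shifted weights $(w_2,w_3,\dots)$. Since $\Gamma^+=\Gamma$, block inversion gives
$$G^+=\check G+G_{\bullet1}G_{11}^{-1}G_{1\bullet},$$
where $G_{1\bullet}=G_{\bullet1}'=(G_{12},G_{13},\dots)$. By (a), $|G_{1\bullet}|_1\lesssim w_1$ and $\|G_{11}^{-1}\|\lesssim1/w_1$. Hence $|G^+-\check G|_1\lesssim1$. Next,
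$$F'(W-\check W)\check F=G\check F-F'\check G=G-\check G .$$
Monotonicity gives $|W-\check W|_1=Kw_1$, so $|G-\check G|_1\lesssim1$. Finally,
$$G^2-(G^2)^+=(G-G^+)G+G^+(G-G^+)-G_{\bullet1}G_{1\bullet},$$
and $\|G\|_S\lesssim1$. ∎

By (a), the columns of $G$ in block $j$ have absolute sum $O(w_j)$. Also, $|G|_1\lesssim d$ and $\|G\|_F^2\asymp d_2$.

*Proof of Proposition 1.* We have $\tau_0=\operatorname{tr}(\Gamma G)\asymp\operatorname{tr}W$ and $(\Gamma G)_{j+h,j}=O(w_j)$. The matrix $G-W=W(I-\Gamma)F'W$ has nuclear norm $O(d_2)$. Replacing $G$ by $W$ in $\tau_h$ therefore costs $O(d_2)$ and gives $d\operatorname{tr}\Gamma(h)+O(1)$. ∎

Let $\bar B=B-B_0$. The population ridge coefficient is $B^\circ=B_0+\bar B\Gamma G$. Put
$$\delta^\circ=B^\circ-B,\qquad\Pi=\Gamma-\Gamma G\Gamma,\qquad Q=\bar B\Pi\bar B'.$$
For $1\le h\le H$, let $v_h$ be the block column with entries $a_{j-h}'$, taken as zero for $j<h$. Then $v_h'X_t=u_{t-h}$. The column $g_h=\Gamma v_h=\mathbb E[X_tu_{t-h}']$ has blocks $\Phi_{h-j}\Sigma$ for $j\le h$ and zeros afterwards.

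**Lemma 2.** *For all $\lambda\in\mathcal F$,*
$$\|\delta^\circ\|\asymp s,\quad|\delta^\circ|_1\lesssim\sqrt s,\quad\|v_h-Gg_h\|\lesssim b,\quad|v_h-Gg_h|_1\lesssim\sqrt b,\quad\operatorname{tr}Q\asymp b_0^2,\quad\delta^\circ g_h=O(b^2).$$

*Proof.* Lemma 1 gives $\delta^\circ=-\bar B(I-W)F$ and $v_h-Gg_h=F'(I-W)v_h$. This proves the first and third claims. For every $l\ge1$,
$$\sum_j(1-w_j)\|\bar A_j\|\lesssim s\sqrt l+l^{-1/2}.$$
Optimizing over $l$ proves the second claim, and the fourth follows in the same way.

For a row vector $x$, we have $x\Pi x'=\min_z\{(x-z)\Gamma(x-z)'+zLz'\}$, where $z$ is supported on the lags with finite penalty. Replacing $\Gamma$ by $c_1I$ and $c_2I$ shows that $\Pi\asymp I-W$. This gives the fifth claim. The last follows from $\delta^\circ g_h=-\bar B\Pi v_h$ and Cauchy–Schwarz. ∎

### 6.2 Sample Moments

For $I\subseteq\{1,\dots,T\}$ and processes $\xi,\zeta$, let
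$$\nu_I(\xi,\zeta)=T^{-1}\sum_{t\in I}\big(\xi_t\zeta_t'-\mathbb E[\xi_t\zeta_t']\big).$$
Call a scalar process $\sum_{j\in\mathbb Z}\pi_j'u_{t-j}$ *regular* if $\sum_j\|\pi_j\|\lesssim1$. I use three moment bounds.

**(M1)** If $P$ is a polynomial of degree at most four in the innovations, then $\|P-\mathbb EP\|_{L^\beta}^2\lesssim\operatorname{Var}P$ for each fixed $\beta\ge2$.

To see this, write the martingale differences of $P$ as $\sum_i\varphi_i(u_t)P_{t,i}$. Here the $\varphi_i$ form an orthonormal basis of the centered polynomials of degree at most four in $u_t$. The $P_{t,i}$ depend on earlier innovations and have lower degree than $P$. Burkholder's inequality and induction on the degree give
$$\|P-\mathbb EP\|_{L^\beta}^2\lesssim\sum_{t,i}\|P_{t,i}\|_{L^\beta}^2\lesssim\sum_{t,i}\|P_{t,i}\|_{L^2}^2=\operatorname{Var}P .$$
Fatou's lemma extends the bound to $L^2$ limits of such polynomials.

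**(M2)** For regular $\xi,\zeta$,
$$\operatorname{Var}\sum_{t,t'}M_{tt'}\xi_t\zeta_{t'}\lesssim\|M\|_F^2,\qquad\operatorname{Var}\nu_I(\xi,\zeta)\lesssim T^{-2}|I|\,\mathbb E\xi_0^2 .$$

Let $P_\xi,P_\zeta$ be the bounded filter operators that map the innovations to $\xi,\zeta$. The first sum is a quadratic form in independent vectors, so its variance is $O(\|P_\xi'MP_\zeta\|_F^2)=O(\|P_\xi'M\|_F^2)$. For the second bound, take $M$ to be the coordinate projection on $I$.

**(M3)** For regular $\xi,\tilde\xi,\zeta,\tilde\zeta$ and $l\le T$,
$$\operatorname{Var}\sum_{i=0}^{l-1}\nu_I(\xi,\tilde\xi_{\cdot+i})\,\nu_J(\tilde\zeta_{\cdot+i},\zeta)\lesssim l/T^2 .$$

After multiplication by $T^4$, the variance is a sum over two shifts $i,i'$ and four dates. Each summand involves four centered products of two variables, which I call rows. Expand the moments as sums over partitions of the eight variables into cumulants. Centering removes the partitions with a singleton or with a block equal to a row. Subtracting the squared mean removes those in which no block meets both an $i$-row and an $i'$-row.

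Cumulants of regular processes are absolutely summable in their time differences. It therefore suffices to count the indices compatible with given differences within blocks. Link two rows if they share a block, and note that no row is isolated.

- If all four rows are connected, one date and $(i,i')$ determine the rest. This leaves at most $Tl^2$ choices.
- Otherwise there are two linked pairs, each consisting of an $i$-row and an $i'$-row. A pair has one block of size four or two blocks that meet both rows. In either case $i$ determines $i'$, which leaves at most $T^2l$ choices.

Since $l\le T$, this proves (M3).

Let $\mathcal D$ consist of the coordinates of the processes
$$u_{t+k}\ \ (|k|\le H),\qquad y_{t-j}\ \ (1\le j\le p),\qquad\sqrt p\sum_{j>p}a_{j-h}y_{t-j}\ \ (0\le h\le H).$$
These $O(T)$ processes are regular. For a process $\xi$ with coordinates in the span of $\mathcal D$, let $[\xi]$ be the smallest absolute sum of coefficients that represent it.

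**Lemma 3.** *Let $\varepsilon=\eta/12$. There are events $\mathcal E_T$, with probability tending to one uniformly under Assumption B, on which the following holds. For all intervals $I,J$, all such $\xi,\zeta$, all $\lambda\in\mathcal F$ and $M\in\{G,G^2\}$,*
$$\nu_I(\xi,\zeta)\lesssim T^{\varepsilon-1}|I|^{1/2}[\xi][\zeta],\tag{6}$$
$$\nu_I(x,x)\lesssim T^\varepsilon\sqrt{p/T},\tag{7}$$
$$\nu_I(\xi,x)M\nu_J(x,\zeta)-\mathbb E\big[\nu_I(\xi,x)M\nu_J(x,\zeta)\big]\lesssim T^{\varepsilon-1}\sqrt p\,[\xi][\zeta].\tag{8}$$

*Proof.* Consider a family of polynomially many centered polynomials of degree at most four. By (M1) and a union bound, with probability tending to one each is at most $T^{\varepsilon/2}$ times its standard deviation. By bilinearity it suffices to take $\xi,\zeta\in\mathcal D$. Then (6) follows from (M2).

For (7), let $I=[t_0,t_1]$. Build $\tilde x_t$ like $x_t$, after setting $y$ to zero outside $[t_0-p,t_1-1]$. Then $\tilde x_t=x_t$ on $I$, and $\sum_{t\in\mathbb Z}\tilde x_t\tilde x_t'$ is block Toeplitz. After centering, its norm is at most
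$$\sup_\omega\Big\|\sum_{|t-t'|<p}e^{i(t-t')\omega}(y_ty_{t'}'-\mathbb E[y_ty_{t'}'])\Big\|,$$
where $t,t'\in[t_0-p,t_1-1]$. At each $\omega$ the entries have variance $O(pT)$ by (M2). Bernstein's inequality for trigonometric polynomials reduces the supremum to a grid of $O(p)$ points. The supremum is therefore $O(T^\varepsilon\sqrt{pT})$.

The terms with $t<t_0$ involve a stretch of at most $p$ observations. Their sum is dominated by the full Toeplitz matrix of that stretch. The norm of that matrix is at most $\sup_\omega\|\sum_te^{it\omega}y_t\|^2=O(T^\varepsilon p)$, with the sum taken over the stretch, and its mean has norm $O(p)$. The terms with $t>t_1$ are treated in the same way. This proves (7).

For (8), fix two coordinates of $y$ and suppress them. Let $Z_{jk}$ be the centered version of $\nu_I(\xi,y_{\cdot-j})\nu_J(y_{\cdot-k},\zeta)$. Summation by parts along diagonals gives
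$$\sum_{j,k\le p}M_{jk}Z_{jk}=\sum_{j,k\le p}(M-M^+)_{jk}\sum_{0\le i<\min(j,k)}Z_{j-i,k-i}.$$
The inner sums do not depend on $\lambda$, and there are polynomially many of them. By (M3) they are all $O(T^{\varepsilon-1}\sqrt p)$. Lemma 1(b) completes the proof. ∎

### 6.3 Ridge Asymptotic Theory

From now on I work on $\mathcal E_T$. Since $d\le\sqrt{pd_2}$, and $\sqrt x\,T^{-3/8}\le x^2+T^{-1/2}$ for $x\ge0$, we have
$$\frac{sd}T+T^{2\varepsilon}\frac{d^2}{T^2}+T^{\varepsilon-3/2}d+T^{\varepsilon-1/2}(\sqrt s+p^{-1/2})\lesssim\rho,\qquad\frac{bd}T+T^{\varepsilon-1/2}\sqrt b\lesssim b^2+\rho.\tag{9}$$
Also, $T^{3\varepsilon}\sqrt{p/T}\le T^{-\kappa}$.

Let $\mathcal T$ be the full sample or a training set. Put $n=|\mathcal T|$ and $\nu=(T/n)\nu_{\mathcal T}$. For a training set, all population quantities refer to $L=\Lambda/n$. This changes $w_j$, $1-w_j$, $r$ and $\rho$ only by bounded factors.

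Let $\Delta=\nu(x,x)$ and $\hat G=(\Gamma_p+\Delta+L)^{-1}$. By (7), $\|\Delta\|\to0$. Hence $\hat G\asymp W$ and
$$\hat G=G-\hat G\Delta G=G(I+\Delta G)^{-1}=G-G\Delta(I+G\Delta)^{-1}G.\tag{10}$$
Put $e_t=u_t-\delta^\circ X_t$ and $S=\nu(e,x)$. Subtracting the population normal equations from the sample ones gives
$$\delta:=\hat B_{\mathcal T}-B=\delta^\circ+S\hat G .$$

By Lemma 2, $[\delta^\circ X]\lesssim\sqrt s+p^{-1/2}$. For $[\xi],[\zeta]\lesssim1$, the bounds (6) and (9) and the column sums of $G$ give
$$\nu_J(\delta^\circ X,\zeta)\lesssim\rho,\qquad\nu_J(\xi,x)G\lesssim T^\varepsilon\sqrt{d_2/T}.\tag{11}$$
Combining (7), (8), (10) and (11) yields
$$\nu(\xi,x)\hat G\nu_J(x,\zeta)=\mathbb E\big[\nu(\xi,x)G\nu_J(x,\zeta)\big]+O(\rho).\tag{12}$$
By Cauchy–Schwarz, $G\asymp W$ and (M2),
$$\mathbb E\big[\nu(\xi,x)G\nu_J(x,\zeta)\big]\lesssim\frac dT\|\xi_0\|_{L^2}\|\zeta_0\|_{L^2}.\tag{13}$$

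The bias comes from the following expectation. For $|k|\le H$,
$$\mathbb E\big[\nu(u,x)G\nu_J(x,u_{\cdot-k})\big]=\frac{\#\{t\in\mathcal T:t+k\in J\}}{nT}\,\tau_{|k|}\Sigma+O(1/T).\tag{14}$$
To verify it, expand $\mathbb E[u_tx_t'Gx_{t'}u_{t'-k}']$ into pairings and a fourth cumulant. The cumulant and the pairing of $u_t$ with $x_t$ vanish, because $u_t$ and $x_t$ share no innovation. What remains is
$$1\{t'=t+k\}\operatorname{tr}\big(G\,\mathbb E[x_{t+k}x_t']\big)\Sigma+\mathbb E[u_tx_{t'}']\,G\,\mathbb E[x_tu_{t'-k}'].$$
The trace equals $\sum_{j\le p}\operatorname{tr}(\Gamma G)_{j+|k|,j}=\tau_{|k|}+O(1)$. The second term is bounded and vanishes unless $t<t'<t+k$. Summing over $t,t'$ proves (14).

**Lemma 4.** *On $\mathcal E_T$, for all $\lambda\in\mathcal F$, intervals $J$ and $|k|\le H$:*

*(a) $\|\delta\|^2+T^{-1/2-\kappa}\asymp r+T^{-1/2-\kappa}$.*

*(b) $\delta\,\nu_J(X,X)\,\delta'=O(\rho)$.*

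*(c) $\delta\,\nu_J(X,u_{\cdot-k})=(nT)^{-1}\#\{t\in\mathcal T:t+k\in J\}\,\tau_{|k|}\Sigma+O(\rho)$.*

*Proof.* (a) First, $SG\delta^{\circ\prime}=\nu(e,\delta^\circ Gx)=O(\rho)$ by (6) and (9), since $|\delta^\circ G|_1\lesssim\sqrt s$. Also, $S(\hat G-G)\delta^{\circ\prime}\lesssim\|SG\|\|\Delta\|s\lesssim\rho$. Thus
$$\|\delta\|_F^2=\|\delta^\circ\|_F^2+\|S\hat G\|_F^2+O(\rho).$$
By (10), $\|S\hat G\|_F\asymp\|SG\|_F$. By (8) with $M=G^2$, $\|SG\|_F^2=\mathbb E\|SG\|_F^2+O(\rho)$. Now $S=\nu(u,x)-\nu(\delta^\circ X,x)$. Martingale orthogonality and (M2) give, respectively,
$$\mathbb E\|\nu(u,x)G\|_F^2=\frac{\operatorname{tr}\Sigma\,\operatorname{tr}(G\Gamma G)}n\asymp\frac{d_2}T,\qquad\mathbb E\|\nu(\delta^\circ X,x)G\|_F^2\lesssim\frac{s^2d_2}T\lesssim\rho .$$
The claim follows from $\|\delta^\circ\|\asymp s$ and $\rho=T^{-\kappa}r+T^{-1/2-\kappa}$.

(b) Substitute $\delta=\delta^\circ+S\hat G$. The term $\nu_J(\delta^\circ X,\delta^\circ X)$ is $O(\rho)$ by (11). The cross terms are $O(sd/T+\rho)$ by (12) and (13). The last term is at most $\|S\hat G\|^2\|\nu_J(x,x)\|\lesssim\rho$.

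(c) The contribution of $\delta^\circ$ is $O(\rho)$ by (11). For $S\hat G$, apply (12), replace $e$ by $u$ at a cost of $O(sd/T)$ using (13), and then use (14). ∎

*Proof of Theorem 1.* Take $\mathcal T$ to be the full sample. Let $\hat\psi_h=\sum_{j=1}^h(\hat A_j-A_j)\Phi_{h-j}$, so that $\hat\psi_h\Sigma=\delta g_h$. As formal power series,
$$\hat\Phi(z)=\Phi(z)\big(I_K-\hat\psi(z)\big)^{-1}.\tag{15}$$
Put $\zeta_t=(Gg_h)'x_t$. By (10),
$$\hat\psi_h\Sigma=\delta^\circ g_h+\nu(e,\zeta)-\nu(e,x)\hat G\nu(x,\zeta).$$
By Lemma 2, both $e-u$ and $\zeta-u_{\cdot-h}$ have $L^2$ norm $O(b)$ and $[\,\cdot\,]$-norm $O(\sqrt b+p^{-1/2})$.

The first term on the right is $O(b^2)$ by Lemma 2. The second is $C_h+O(b^2+\rho)$ by (6) and (9). The subtracted term is $\tau_h\Sigma/T+O(b^2+\rho)$ by (12)–(14). Therefore
$$\hat\psi_h=C_h\Sigma^{-1}-\frac{\tau_h}TI_K+O(b^2+\rho).$$
In particular, $\hat\psi_h$ is bounded and $\|\hat\psi_h\|^2\lesssim b^2+\rho$. Expanding (15) gives (1).

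The matrix-valued penalized criterion at $B^\circ$, divided by $T$, equals $\Sigma+Q+\nu(e,e)$. Completing the square gives
$$\hat\Sigma=\Sigma+Q+\nu(e,e)-S\hat GS'.$$
By (11), $\nu(e,e)=C_0-\Sigma+O(\rho)$. By (12)–(14), $S\hat GS'=\tau_0\Sigma/T+O(\rho)$. By (6) and (9), $\Sigma$ can be replaced by $C_0$ in this last expression. This proves (2).

Finally, (10) gives
$$\hat\Gamma\hat G-D=(I-D)\Delta\hat G=(I-D)(\Delta-\Delta\hat G\Delta)G .$$
Let $U$ be the block shift for which $\tau_h=\operatorname{tr}(UD)$. Then
$$\hat\tau_h-\tau_h=\operatorname{tr}\big[(\Delta-\Delta\hat G\Delta)\,GU(I-D)\big].$$
Here $|GU(I-D)|_1\lesssim d$. The entries of $\Delta$ are $O(T^{\varepsilon-1/2})$. Those of $\Delta\hat G\Delta$ are $O(T^{2\varepsilon}d/T)$, because $\hat G\asymp W$. By (9), $(\hat\tau_h-\tau_h)/T\lesssim\rho$. ∎

*Proof of Corollary 1.* Here $b=0$, $d\sim pw$, $1+d_2=o(d)$ and $\sqrt T=o(d)$. Apply Proposition 1 and (1) with $h=1$. ∎

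### 6.4 Posterior Asymptotic Theory

**Lemma 5.** *Along any sequence of positive, possibly data-driven penalties in $\mathcal F$ with $b\xrightarrow{p}0$, the posterior law of $\sqrt T\operatorname{vec}(\Phi_h^\sharp-\hat\Phi_h)_{h\le H}$ converges weakly in probability to $\mathcal N(0,V)$.*

*Proof.* Under the posterior,
$$\Sigma^\sharp\sim IW(\Psi+T\hat\Sigma,T+n_0),\qquad\operatorname{vec}B^\sharp\mid\Sigma^\sharp\sim\mathcal N(\operatorname{vec}\hat B,T^{-1}\hat G\otimes\Sigma^\sharp).$$
By (2), $\Sigma^\sharp$ concentrates at $\Sigma$. By (10) and Lemma 2,
$$g_h'\hat Gg_k\xrightarrow{p}g_h'v_k=1\{h=k\}\Sigma .$$
So the matrices $\sqrt T(B^\sharp-\hat B)g_h$ have the same joint limit as the $\sqrt TC_h$, $1\le h\le H$. The map in (15) is polynomial at each horizon, and $\hat\psi_h\xrightarrow{p}0$. The delta method completes the proof. ∎

*Proof of Theorem 2.* Since $q\gtrsim m$, we have $1-w_j\lesssim\min\{1,(j/m)^{2\gamma}\}$. Let $\beta=\max(1,\gamma)$, so that $\beta<2\gamma$. The quantity $m^\beta\min\{1,(j/m)^{2\gamma}\}$ is at most $j^\beta$ and tends to zero for fixed $j$. Dominated convergence gives
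$$b^2=o(m^{-\beta})=o(T^{-1/2}).$$
Also $d\lesssim m$, so $\rho=o(T^{-1/2}+m/T)$.

It remains to show that $\tau_h/m\to\bar\tau_h$. Extend $\Gamma$ to a block Toeplitz operator $\Gamma_{\mathbb Z}$ on $\ell^2(\mathbb Z)$ and set $w_j=0$ for $j\le0$. This leaves $G$ unchanged. Fix $x\in(0,\bar x)$ and move the origin to $j=\lceil mx\rceil$.

The shifted $W$ converges strongly to $(1+x^{2\gamma})^{-1}I$. The operators $N$ and $N^{-1}$ are uniformly bounded, so the shifted $G$ converges strongly to $(\Gamma_{\mathbb Z}+x^{2\gamma}I)^{-1}$. Consequently,
$$\operatorname{tr}(\Gamma G)_{j+h,j}\to\frac1{2\pi}\int_{-\pi}^\pi\cos(h\omega)\operatorname{tr}\big[f(f+x^{2\gamma}I_K)^{-1}\big]d\omega,$$
where I used that the trace is even in $\omega$. For $x>\bar x$ the left side is eventually zero. It is always $O(w_j)=O((1+x^{2\gamma})^{-1})$, which is integrable in $x$. Dominated convergence gives $\tau_h/m\to\bar\tau_h$, and (3) follows from (1).

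By Lemma 5, the credible interval has endpoints equal to the ridge estimate plus or minus $(z\sigma+o_p(1))/\sqrt T$. The ratio $m/\sqrt T$ tends to $0$, $\theta^{-1/2}$ and $\infty$ in cases (a), (b) and (c), respectively. The three claims follow. ∎

*Proof of Theorem 3.* Up to a term free of $\lambda$, minus twice the log marginal likelihood is
$$\mathcal M(\lambda)=K\log\det(I+L^{-1}\hat\Gamma)+(T+n_0)\log\det\big(C_0^{-1}(\hat\Sigma+\Psi/T)\big).$$
By (2), (9) and the bound on $\hat\tau_0-\tau_0$, the second summand equals
$$-K\hat\tau_0+T\log\det\big(I_K+(1-\tau_0/T)^{-1}C_0^{-1}Q\big)+O(T\rho).$$
Since $Q$ is bounded and positive semidefinite, the middle term is of exact order $Tb_0^2$.

Let $\sigma_i\in[0,1)$ be the eigenvalues of $\hat\Gamma\hat G$. Then
$$\log\det(I+L^{-1}\hat\Gamma)-\hat\tau_0=\sum_i\{-\log(1-\sigma_i)-\sigma_i\}\ge\frac12\sum_i\sigma_i^2\gtrsim\|\hat G\|_F^2\gtrsim d_2 .$$
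Also, $T\rho\le T^{-\kappa}(\sqrt T+Tb_0^2+d_2)$. Hence, for some $c_3>0$ and all $\lambda\in\mathcal G$,
$$\mathcal M(\lambda)\ge c_3(d_2+Tb_0^2)-o(\sqrt T).\tag{16}$$

On the Minnesota ray,
$$\log\det(I+L^{-1}\hat\Gamma)\le K\sum_j\log\big(1+2c_2(m/j)^{2\gamma}\big)\lesssim m .$$
Dominated convergence, as in the previous proof but with exponent one, gives
$$b^2=o(1/m)+O(1/p)\quad\text{as }m\to\infty.\tag{17}$$
Taking $m=\iota\sqrt T$ for a fixed $\iota>0$ yields
$$\mathcal M\le c_4\iota\sqrt T+o(\sqrt T),\tag{18}$$
with $c_4$ independent of $\iota$. Since $\iota$ is arbitrary, (16) and (18) imply $d_2+Tb_0^2=o_p(\sqrt T)$ at $\hat\lambda$.

Condition (4) converts this into bounds on $d$ and $b$. Let $l$ be the first lag with $\lambda_l\ge T$, or $l=p+1$ if there is none. Then $l\le1+4d_2$, and $w_j\le(l/j)^{2\gamma_0}$ for $j\ge l$. Hence $d\lesssim1+d_2$.

Next, $1-w_{j+H}\le M^H(1-w_j)$ for $1\le j\le p-H$. Since some $\bar A_j$ is nonzero, $1-w_1\lesssim b_0^2$. Together these give $b^2\lesssim b_0^2+1/p$. Thus $b^2+d/T=o_p(T^{-1/2})$ at $\hat\lambda$, and (a) follows from (1) and Lemma 5.

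For (b), fix $\iota>0$ and choose a compact subset of $[\iota^{-2},\infty)$ with positive hyperprior mass. The bound (18) holds uniformly on it. By (16), the posterior mass of
$$\{\theta:\ d_2+Tb_0^2>2c_4\iota\sqrt T/c_3\}$$
tends to zero. This remains true if $\iota\to0$ slowly enough. By the argument for (a), the conditional posterior has the Bernstein–von Mises property along every sequence of $\theta$ in the complementary sets. The mixture over $\theta$ therefore has it too. ∎

### 6.5 De-biasing and Cross-Validation

*Proof of Theorem 4.* Put $\bar r=r+T^{-1/2-\kappa}$, so that $\rho\le\bar r$. Since $R=\operatorname{tr}(\delta\Gamma\delta')\asymp\|\delta\|^2$, the stated equivalence is Lemma 4(a). By Lemma 4(a) and (b),
$$T^{-1}\sum_{t=1}^T\|\delta X_t\|^2\lesssim\bar r.\tag{19}$$

Substitute $\hat u_t=u_t-\delta X_t$ in $\hat C_h$, for $0\le h\le H$, and set $\hat\psi_0=0$. The term without $\delta$ is $C_h+O(\rho)$ by (6). The term quadratic in $\delta$ is $O(\bar r)$ by (19) and Cauchy–Schwarz. By Lemma 4(c), the two linear terms are
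$$T^{-1}\sum_{t>h}\delta X_tu_{t-h}'=(1-h/T)\hat\psi_h\Sigma+\delta\nu_{[h+1,T]}(X,u_{\cdot-h})=\hat\psi_h\Sigma+\frac{\tau_h}T\Sigma+O(\rho),$$
$$T^{-1}\sum_{t>h}u_tX_{t-h}'\delta'=\big(\delta\nu_{[1,T-h]}(X,u_{\cdot+h})\big)'=\frac{\tau_h}T\Sigma+O(\rho).$$
Hence
$$\hat C_h=C_h-\hat\psi_h\Sigma-\frac{2\tau_h}T\Sigma+O(\bar r).$$
By Theorem 1 and (9), $\hat\tau_h\hat C_0/T=\tau_h\Sigma/T+O(\bar r)$. It follows that $\tilde C_h=C_h-\hat\psi_h\Sigma+O(\bar r)$, and in particular $\tilde\Sigma=C_0+O(\bar r)$.

Lemma 4 also gives $\tilde\Sigma\succeq\hat C_0=\Sigma+\delta\Gamma\delta'+o(1)$, so $\tilde\Sigma^{-1}$ is bounded. For $h\ge1$, the squared norms of $\hat\psi_h$, $C_h$ and $C_0-\Sigma$ are all $O(\bar r)$. Therefore
$$\chi_h:=\tilde C_h\tilde\Sigma^{-1}=C_h\Sigma^{-1}-\hat\psi_h+O(\bar r).$$
By (5) and (15), $\tilde\Phi(z)=\Phi(z)(I_K-\hat\psi(z))^{-1}(I_K+\chi(z))$ up to order $H$. The linear terms in $\hat\psi$ cancel, and all higher-order terms are $O(\bar r)$. This gives $\tilde\Phi_h=\Phi_h^*+O(\bar r)$.

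If $R(\hat\lambda)=o_p(T^{-1/2})$, the limit law and the consistency of the plug-in estimator of $V$ follow. Moreover, (19) gives
$$\sum_t\|\hat u_t-u_t\|^4\le\Big(\sum_t\|\delta X_t\|^2\Big)^2=o_p(T).$$
The residual fourth moments are therefore consistent, and so is the estimator of $\Omega$. ∎

*Proof of Theorem 5.* Let $\delta_i$ be the estimation error on $\mathcal T_i$. Then
$$CV(\lambda)-T^{-1}\sum_i\sum_{t\in J_i}\|u_t\|^2=\sum_i\operatorname{tr}\Big[\frac{|J_i|}T\delta_i\Gamma\delta_i'+\delta_i\nu_{J_i}(X,X)\delta_i'-2\delta_i\nu_{J_i}(X,u)\Big].$$
The last two terms are $O(\rho)$ by Lemma 4(b) and (c), because $\mathcal T_i\cap J_i=\emptyset$. By Lemma 4(a), for some constants $c_5,c_6>0$ and all $\lambda\in\mathcal F$, the right side lies between
$$c_5r-O(T^{-1/2-\kappa})\qquad\text{and}\qquad c_6r+O(T^{-1/2-\kappa}).$$
This proves the oracle inequality.

Truncation at $q=\lceil\iota\sqrt T\rceil$ gives
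$$r\le\frac qT+\sum_{j>q}\alpha_j^2=(\iota+o(1))T^{-1/2}.$$
On a Minnesota ray with $m=\iota\sqrt T$, (17) and $d_2\lesssim m$ give the same bound up to a constant. Since $\iota$ is arbitrary, $\inf_{\mathcal F_0}r=o(T^{-1/2})$ in all three cases, and Theorem 4 applies.

All these bounds, and the convergence of $\mathbb P(\mathcal E_T)$, depend on the coefficients only through $(\alpha_j)$. The law of $(C_0,\dots,C_H)$ does not depend on the coefficients. Each entry of $\Phi_h^*-\Phi_h$ is linear in the $C_k$, with bounded coefficients and with limiting variance bounded away from zero. Coverage is therefore uniform. ∎
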